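# Blow-Down Limits of Lower Semicontinuous Quasiconvex Functions with Applications to Asymptotic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual and the incident asymptotic functions of $f$ are the lower and upper envelopes of its blow-downs, that is, of the epigraphical cluster points of $f(t\,\cdot)/t$ as $t\to+\infty$. We determine which sets of functions occur as the set of blow-downs of a proper, lower semicontinuous (lsc), quasiconvex function on $\mathbb R^n$ with a prescribed $q$-asymptotic function. When the latter is not prescribed, we show that the same sets arise from increasing transforms of finite convex functions, and also as sets of blow-ups at a point. Afterwards, we describe all triples formed by the usual, incident and $q$-asymptotic functions of a proper lsc quasiconvex function. In particular, every nonnegative, lsc, positively homogeneous function is the usual asymptotic function of a continuous quasiconvex function. For $n\ge2$, this answers in the negative a question of Flores-Bazán, Hadjisavvas, Lara and Montenegro.

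**Keywords** Quasiconvexity · Asymptotic functions · Epi-convergence · Chain transitivity · Epiderivatives

**Mathematics Subject Classification** 90C26 · 26B25 · 49J53

## 1 Introduction

A proper lsc convex function has a single shape at infinity, since its rescalings $f(t\,\cdot)/t$ epi-converge to its recession function. A quasiconvex function may keep changing shape as the scale grows. This is one reason why several asymptotic functions coexist in quasiconvex optimization.

Three of them are compared by Flores-Bazán, Hadjisavvas, Lara and Montenegro [1]: the usual one $f^\infty$ (see [2,3]), the incident one $f^{i\infty}$ (see [4]), and the $q$-asymptotic function $f^\infty_q$ of [5]. They show that $f^\infty\le f^{i\infty}\le f_q^\infty$ and that both inequalities can be strict. The last two functions are quasiconvex whenever $f$ is. For $f^\infty$, this is proved in [1] on the real line and left open in higher dimension. Later work supplies formulas [6], further asymptotic functions [7–9], and existence and stability theorems [10,11]. We know of no work that answers this question or determines which asymptotic data actually occur.

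The gap between $f^\infty$ and $f^{i\infty}$ is filled by the cluster points of $f(t\,\cdot)/t$, which we call blow-downs. We therefore ask: *which sets of functions are the set of blow-downs of a quasiconvex function?* We give a complete answer for proper lsc functions on $\mathbb R^n$, with $f_q^\infty$ prescribed at the same time.

Our model is the theory of limit sets of subharmonic and plurisubharmonic functions [12,13]. The idea of describing such sets by chain recurrence comes from there, see [12, Chapter 4]. The construction has to be different here, because quasiconvexity is not a local property and is not preserved by sums.

Section 2 introduces blow-downs and the conditions that describe them. Section 3 contains the characterization (Theorem 3.1) and its versions for convexifiable functions and for blow-ups (Theorem 3.2). In Section 4 we find all triples $(f^\infty,f^{i\infty},f_q^\infty)$ and all functions $f^\infty$ arising from proper lsc quasiconvex functions.

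## 2 Some Preliminaries and Basic Definitions

We write $B$ for the closed Euclidean unit ball of $\mathbb R^n$ or $\mathbb R^{n+1}$, $\iota_C$ for the indicator function of a set $C$, and $S_\lambda(f):=\{x: f(x)\le\lambda\}$. A function is *positively homogeneous* if its epigraph is a cone containing the origin, and *sublinear* if this cone is convex.

### 2.1 Asymptotic Functions and Blow-Downs

Let $\mathcal E$ be the set of lsc functions $\varphi:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$. Convergence in $\mathcal E$ means epi-convergence, that is, Painlevé–Kuratowski convergence of epigraphs. The space $\mathcal E$ is compact and metrizable (see [3, Chapters 4 and 7]), and we fix a metric $d$ on it. The quasiconvex functions form a closed subset. For $t>0$, put
$$T_t\varphi(x):=\frac{\varphi(tx)}{t},\qquad\text{so that}\qquad \operatorname{epi}T_t\varphi=t^{-1}\operatorname{epi}\varphi .$$
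Then $T_sT_t=T_{st}$, and $(t,\varphi)\mapsto T_t\varphi$ is continuous. The *orbit* of $\varphi$ is $\{T_t\varphi:t>0\}$, and a union of orbits is called *invariant*.

**Definition 2.1** Let $f\in\mathcal E$ be proper. The set $\Omega_\infty(f)$ of *blow-downs* of $f$ consists of the cluster points of $T_tf$ as $t\to+\infty$. If $f(0)=0$, the set $\Omega_0(f)$ of *blow-ups* consists of the cluster points as $t\downarrow0$.

The epigraphs of $f^\infty$ and $f^{i\infty}$ are, by definition, the outer and inner limits of $t^{-1}\operatorname{epi}f$ as $t\to+\infty$. By compactness of $\mathcal E$,
$$\operatorname{epi}f^\infty=\bigcup_{\varphi\in\Omega_\infty(f)}\operatorname{epi}\varphi,\qquad \operatorname{epi}f^{i\infty}=\bigcap_{\varphi\in\Omega_\infty(f)}\operatorname{epi}\varphi. \tag{1}$$
The same formulas with $\Omega_0(f)$ give the *contingent* and *adjacent epiderivatives* of $f$ at the origin.

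The $q$-asymptotic function is
$$f_q^\infty(u):=\sup_{x\in\operatorname{dom}f,\ t>0}\frac{f(x+tu)-f(x)}{t}.$$
Equivalently,
$$\operatorname{epi}f_q^\infty=\{z\in\mathbb R^{n+1}:\ \operatorname{epi}f+tz\subseteq\operatorname{epi}f,\ \forall\,t\ge0\}. \tag{2}$$
This set is a closed convex cone. Hence $f_q^\infty$ is proper, lsc and sublinear for every proper $f\in\mathcal E$ (cf. [3, Chapter 6] and [9]).

### 2.2 Chain Transitive Sets

**Definition 2.2** An *$\varepsilon$-chain* in $\Omega\subseteq\mathcal E$ is a sequence $\varphi_0,\dots,\varphi_m\in\Omega$, $m\ge1$, such that for each $i<m$ there is $s_i\ge2$ with $d(T_{s_i}\varphi_i,\varphi_{i+1})<\varepsilon$. The set $\Omega$ is *chain transitive* if it is nonempty, compact and invariant, and contains an $\varepsilon$-chain from $\varphi$ to $\psi$ for all $\varphi,\psi\in\Omega$ and all $\varepsilon>0$.

The next lemma is a version of standard facts from topological dynamics [14,15]. We prove it in the form that we need.

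**Lemma 2.1** *The following assertions hold.*

(a) *The sets $\Omega_\infty(f)$ and $\Omega_0(f)$ are chain transitive.*

(b) *Every chain transitive set $\Omega$ contains a sequence $(\psi_k)_{k\in\mathbb Z}$ such that*
$$d(T_2\psi_k,\psi_{k+1})\to0\quad\text{as } |k|\to+\infty, \tag{3}$$
*and with the following property: if $d(T_{2^k}f,\psi_k)\to0$ as $k\to+\infty$ (resp. $k\to-\infty$), then $\Omega_\infty(f)=\Omega$ (resp. $\Omega_0(f)=\Omega$).*

*Proof* (a) Let $\Omega$ be either set. It is nonempty, compact and invariant. Given $\varepsilon>0$, choose $\delta\in\,]0,\varepsilon/2[$ such that $d(\varphi,\varphi')<\delta$ implies $d(T_a\varphi,T_a\varphi')<\varepsilon/2$ for all $a\in[2,4]$. We have $\operatorname{dist}(T_tf,\Omega)<\delta$ on an interval $I$ of the form $]\bar t,+\infty[$, resp. $]0,\bar t[$.

Given $\varphi,\psi\in\Omega$, take $t,t'\in I$ with $t'\ge2t$, $d(T_tf,\varphi)<\delta$ and $d(T_{t'}f,\psi)<\delta$. Choose $t=t_0<\dots<t_m=t'$ with consecutive ratios in $[2,4]$. Then choose $\varphi_i\in\Omega$ with $d(T_{t_i}f,\varphi_i)<\delta$, $\varphi_0=\varphi$ and $\varphi_m=\psi$. This is an $\varepsilon$-chain.

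(b) Fix an element of $\Omega$. For each integer $r\ge1$, take a $1/r$-chain from this element to itself that passes through a finite $1/r$-net of $\Omega$. Concatenate these chains in the order $\dots,2,1,1,2,\dots$. We obtain $\varphi_j\in\Omega$ and $t_j>0$, $j\in\mathbb Z$, with
$$t_{j+1}\ge2t_j,\qquad d(T_{t_{j+1}/t_j}\varphi_j,\varphi_{j+1})\to0\quad\text{as }|j|\to+\infty .$$
Every element of $\Omega$ is a cluster point of $(\varphi_j)$ in both directions.

Set $\psi_k:=T_{2^k/t_j}\varphi_j$ when $t_j\le2^k<t_{j+1}$. If $2^{k+1}<t_{j+1}$, then $\psi_{k+1}=T_2\psi_k$. Otherwise $a:=2^{k+1}/t_{j+1}\in[1,2[$, and
$$\psi_{k+1}=T_a\varphi_{j+1},\qquad T_2\psi_k=T_aT_{t_{j+1}/t_j}\varphi_j.$$
Thus (3) follows by uniform continuity.

Every interval $[t,2t[$ contains a power of $2$. Therefore $\Omega$ is the union of the orbits of the cluster points of $(\psi_k)$, in either direction. For the same reason, $\Omega_\infty(f)$ and $\Omega_0(f)$ are the unions of the orbits of the corresponding cluster points of $(T_{2^k}f)$. This gives the last assertion. □

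### 2.3 Admissible Functions

Let $p$ be a proper lsc sublinear function. We associate with it the closed convex cones
$$P:=\operatorname{epi}p,\qquad C:=S_0(p).$$

**Definition 2.3** A function $\varphi\in\mathcal E$ is *$p$-admissible* if

(A1) $\varphi(0)\le0$ and $\operatorname{epi}\varphi+P\subseteq\operatorname{epi}\varphi$;

(A2) $\varphi\ge0$ outside $C$, and $\varphi\ge0$ everywhere in case $C$ is a linear subspace.

The set of quasiconvex $p$-admissible functions is denoted by $\mathcal Q_p$.

Both conditions pass to epi-limits, so $\mathcal Q_p$ is compact. It is invariant and contains $p$. Since $C\times\mathbb R_+\subseteq P$, we have $\mathcal Q_p\subseteq\mathcal Q_{\iota_C}$, and every $\varphi\in\mathcal Q_p$ satisfies
$$S_\lambda(\varphi)+C\subseteq S_\lambda(\varphi)\quad(\lambda\in\mathbb R),\qquad S_\mu(\varphi)\subseteq C\subseteq S_0(\varphi)\quad(\mu<0). \tag{4}$$

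## 3 Characterizing the Sets of Blow-Downs

### 3.1 Necessary Conditions

**Proposition 3.1** *Let $f$ be proper, lsc and quasiconvex.*

(a) *If $p=f_q^\infty$, then $\Omega_\infty(f)\subseteq\mathcal Q_p$.*

(b) *If $f(0)=0$, then $\Omega_0(f)\subseteq\mathcal Q_{\iota_C}$ for some closed convex cone $C$.*

*Proof* (a) Let $\varphi\in\Omega_\infty(f)$. It is quasiconvex, and (A1) follows from $\operatorname{epi}f\neq\emptyset$ and (2). Arguing as in the proof of [1, Theorem 3.2], we have
$$\big[f(x_k)\to-\infty,\ \ t_k\to+\infty,\ \ x_k/t_k\to u\big]\ \Longrightarrow\ u\in C. \tag{5}$$
Indeed, for $x\in\operatorname{dom}f$, $s>0$ and large $k$, quasiconvexity gives $f((1-s/t_k)x+(s/t_k)x_k)\le f(x)$. Hence $f(x+su)\le f(x)$ by lower semicontinuity.

If $\varphi(u)<0$, then sequences as in (5) exist, so $u\in C$. Suppose in addition that $C$ is a subspace. Then $f$ is constant on the cosets of $C$, so the projections $y_k$ of $x_k$ onto $C^\perp$ satisfy $f(y_k)\to-\infty$. As $f$ is bounded below on bounded sets, $\|y_k\|\to+\infty$. By (5), a cluster point of $y_k/\|y_k\|$ is a unit vector in $C\cap C^\perp$, which is impossible. This proves (A2).

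(b) Blow-ups are quasiconvex and nonpositive at the origin. Let $S:=\{x:f(x)<0\}$. If $S=\emptyset$, take $C=\{0\}$. Otherwise, let $C$ be the closure of the convex set $\bigcup_{s>0}sS$. This set contains $\operatorname{ri}C$ but not the origin, so $C$ is not a subspace. Since $T_tf\ge0$ outside $C$, every blow-up satisfies (A2).

Let $T_{t_k}f\to\varphi$ with $t_k\downarrow0$, and let $(x,\lambda)\in\operatorname{epi}\varphi$. Take $(x_k,\lambda_k)\to(x,\lambda)$ with $f(t_kx_k)\le t_k\lambda_k$. Given $y\in S$ and $s>0$, for large $k$ we have $f(y)\le t_k\lambda_k$, and hence
$$f\big((1-st_k)t_kx_k+st_ky\big)\le t_k\lambda_k .$$
Thus $(x+sy,\lambda)\in\operatorname{epi}\varphi$. As $\operatorname{epi}\varphi$ is closed, (A1) follows. □

### 3.2 Gluing Quasiconvex Functions Across Scales

Throughout this subsection, $p$ is a fixed proper lsc sublinear function. For $Z\subseteq\mathbb R^{n+1}$, put $A_\lambda(Z):=\{x:(x,\lambda)\in Z+P\}$. These sets increase with $\lambda$, so we may define $\Phi_Z\in\mathcal E$ by
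$$\operatorname{epi}\Phi_Z:=\operatorname{cl}\{(x,\lambda):\ x\in\operatorname{conv}A_\lambda(Z)\}.$$
Then
$$S_\lambda(\Phi_Z)=\bigcap_{\mu>\lambda}\operatorname{cl}\operatorname{conv}A_\mu(Z). \tag{6}$$
Hence $\Phi_Z$ is the largest lsc quasiconvex function whose epigraph contains $Z+P$. Clearly $T_t\Phi_Z=\Phi_{Z/t}$. For $(u,\alpha)\in P$, the inclusion $A_\lambda(Z)+u\subseteq A_{\lambda+\alpha}(Z)$ passes to convex hulls, so
$$\operatorname{epi}\Phi_Z+P\subseteq\operatorname{epi}\Phi_Z. \tag{7}$$

We will take for $Z$ a union of pieces of epigraphs, one for each scale. The difficulty is that, through the convex hull, a very large piece can affect all smaller scales. The next two lemmas show that a translation in one fixed direction removes this effect.

Let $L:=C\cap(-C)$. Since $C\cap L^\perp$ is a pointed closed convex cone, there is a linear functional $\ell$ with
$$\ell(x)\ge\operatorname{dist}(x,L),\quad\forall\,x\in C .$$
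We also set
$$G:=\bigcup_{\varphi\in\mathcal Q_p}\operatorname{epi}\varphi .$$
This is a closed cone, because $\mathcal Q_p$ is compact and invariant, and $G+P\subseteq G$. By (A2),
$$\big[(x,\lambda)\in G,\ \lambda<0\big]\ \Longrightarrow\ \big[x\in C\text{ and $C$ is not a subspace}\big]. \tag{8}$$

**Lemma 3.1** *There exists $w\in P$ such that, for every $R>0$,*
$$\big[(x,\lambda)\in G+Rw,\ \lambda\le R\big]\ \Longrightarrow\ \big[x\in C,\ \ell(x)\ge R\big].$$

*Proof* Take $w_0\in\operatorname{ri}P$, and suppose that $-w_0\in G$. For every $v\in C$ we have $(v,1)\in P$, so $w_0-s(v,1)\in P$ for some $s>0$. Hence $-s(v,1)\in G$. By (8), $-C\subseteq C$ and yet $C$ is not a subspace, a contradiction.

Thus the closed set $G+w_0$ misses the origin. Choose $\delta>0$ so small that it misses $2\delta B$ and that $w_0-(0,2\delta)\in P$. Let $(x,\lambda)\in G+w_0$ with $\lambda\le\delta$. Then $(x,\lambda-2\delta)\in G$, so $x\in C$ by (8).

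Let $y$ be the projection of $x$ onto $L$. Since $(-y,\delta-\lambda)\in P$, we get $(x-y,\delta)\in G+w_0$. Therefore $\ell(x)\ge\|x-y\|\ge\delta$. As $G$ is a cone, $w:=w_0/\delta$ has the required property. □

We fix such a vector $w$.

**Lemma 3.2** *Let $\psi_k\to\psi$ in $\mathcal Q_p$, $0\le\eta_k\to0$ and $R_k\to+\infty$. If*
$$Z_k\subseteq(\operatorname{epi}\psi_k+\eta_kB)\cup(G+R_kw),$$
*then the outer limit of $\operatorname{epi}\Phi_{Z_k}$ is contained in $\operatorname{epi}\psi$.*

*Proof* Let $(x,\lambda)$ belong to the outer limit. Along a subsequence, it is the limit of points $(x_k,\lambda_k)$ with $x_k\in\operatorname{conv}A_{\lambda_k}(Z_k)$. Put $\mu_k:=\lambda_k+\eta_k$ and $C_k:=\{b\in C:\ell(b)\ge R_k\}$. By (A1) and Lemma 3.1, for large $k$,
$$A_{\lambda_k}(Z_k)\subseteq\big(S_{\mu_k}(\psi_k)+\eta_kB\big)\cup C_k .$$
So there are $y_k\in\operatorname{conv}(S_{\mu_k}(\psi_k)\cup C_k)$ with $y_k\to x$.

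If $\lambda\ge0$, then (4) and quasiconvexity give $\psi_k(y_k)\le\max\{\mu_k,0\}\to\lambda$. Hence $\psi(x)\le\lambda$.

If $\lambda<0$, then for large $k$ we have $\mu_k<0$ and $y_k\notin C_k$. Since both sets in the union are convex, we can write
$$y_k=(1-\theta_k)a_k+\theta_kb_k,\qquad a_k\in S_{\mu_k}(\psi_k),\quad b_k\in C_k,\quad \theta_k\in[0,1[,$$
with the convention $\theta_k=0$, $b_k=0$ if $C_k=\emptyset$. By (4), $a_k\in C$, so $\ell(a_k)\ge0$ and $\theta_kR_k\le\ell(y_k)$. Thus $\theta_k\to0$. Using (4) again,
$$\frac{y_k}{1-\theta_k}=a_k+\frac{\theta_k}{1-\theta_k}\,b_k\in S_{\mu_k}(\psi_k).$$
These points converge to $x$, so $\psi(x)\le\lambda$. □

We now show that every approximate orbit in $\mathcal Q_p$ is followed by a true one, at both ends.

**Proposition 3.2** *Let $(\psi_k)_{k\in\mathbb Z}$ be a sequence in $\mathcal Q_p$ satisfying (3). Then there is a proper lsc quasiconvex function $f$ with $f(0)=0$, $f_q^\infty\le p$ and*
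$$d(T_{2^k}f,\psi_k)\to0\quad\text{as }|k|\to+\infty. \tag{9}$$
*If $p=\iota_C$, then moreover each sublevel set of $f$ lies in $C+\rho B$ for some $\rho>0$.*

*Proof* By (3) and the continuity of $T_2$ and $T_{1/2}$, along any sequence of indices with $|k|\to+\infty$,
$$\psi_k\to\psi\ \Longrightarrow\ \psi_{k+i}\to T_{2^i}\psi,\quad\forall\,i\in\mathbb Z. \tag{10}$$

*Step 1: comparison of scales.* Let $K_j:=B\cap\operatorname{epi}\psi_j$. For integers $m\ge0$, define
$$e(k,m):=\sup\{\operatorname{dist}(2^{j-k}z,\operatorname{epi}\psi_k):\ j\le k+m,\ z\in K_j\}.$$
We claim that $e(k,m)\to0$ as $|k|\to+\infty$, for each fixed $m$.

Otherwise, along some sequence of indices there are $i_k\le m$ and $z_k\in K_{k+i_k}$ with $\operatorname{dist}(2^{i_k}z_k,\operatorname{epi}\psi_k)\ge\gamma>0$. Since $0\in\operatorname{epi}\psi_k$, we have $2^{i_k}\ge\gamma$. We may therefore assume that $i_k=i$ is constant, $z_k\to z$ and $\psi_k\to\psi$. By (10), $2^iz\in\operatorname{epi}\psi$. So the distances tend to zero, a contradiction.

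By a diagonal argument, there is a nondecreasing sequence of integers $m(r)\to+\infty$, with $0\le m(r)\le r/2$, such that
$$\eta_k:=e(k,m(|k|))\to0\quad\text{as }|k|\to+\infty .$$

*Step 2: definition of $f$.* Put
$$n_j:=m(\lfloor|j|/2\rfloor),\qquad \varepsilon_j:=2^{-n_j/2},\qquad R_k:=2^{m(|k|)/2}.$$
Then $\varepsilon_k\to0$ and $R_k\to+\infty$ as $|k|\to+\infty$. Define
$$Z:=\{0\}\cup\bigcup_{j\in\mathbb Z}2^j(K_j+\varepsilon_jw),\qquad f:=\Phi_Z .$$
We check that
$$2^{-k}Z\subseteq(\operatorname{epi}\psi_k+\eta_kB)\cup(G+R_kw). \tag{11}$$
The origin and the pieces with $j\le k+m(|k|)$ lie in the first set, by the definition of $\eta_k$ and because $w\in P$.

Let $j>k+m(|k|)$. If $|k|\ge|j|/2$, then $j-k>m(|k|)\ge n_j$. If $|k|<|j|/2$, then $j-k>|j|/2\ge n_j$. In both cases
$$2^{j-k}\varepsilon_j\ge2^{(j-k)/2}\ge R_k,$$
so $2^{j-k}(K_j+\varepsilon_jw)\subseteq G+R_kw$. This proves (11).

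*Step 3: proof of (9).* By compactness, it suffices to show that $T_{2^k}f\to\psi$ along every sequence of indices with $|k|\to+\infty$ and $\psi_k\to\psi$. By (11) and Lemma 3.2, the outer limit of $\operatorname{epi}T_{2^k}f$ lies in $\operatorname{epi}\psi$.

Conversely, let $z\in\operatorname{epi}\psi$ and choose $i$ with $\|z\|<2^i$. By (10), there are $z_k\in\operatorname{epi}\psi_{k+i}$ converging to $2^{-i}z$, and eventually $z_k\in K_{k+i}$. The points $2^i(z_k+\varepsilon_{k+i}w)$ then belong to $2^{-k}Z\subseteq\operatorname{epi}T_{2^k}f$ and converge to $z$.

*Step 4: the remaining properties.* The splitting in Step 2 also gives
$$Z\subseteq\rho_kB\cup(G+2^kR_kw),\qquad \rho_k:=2^{k+m(|k|)}(1+\|w\|). \tag{12}$$
The function $p$ is bounded below on $B$ and constant on the cosets of $L$. Hence there is $c>0$ with $p(u)\ge-c\operatorname{dist}(u,L)\ge-c\,\ell(u)$ for all $u\in C$.

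Let $\lambda<-\rho_k$. Then $A_\lambda(\rho_kB)\subseteq\rho_kB+S_{\lambda+\rho_k}(p)$, and $S_{\lambda+\rho_k}(p)\subseteq C$. Together with (12) and Lemma 3.1, this yields
$$\ell(x)\ge\min\Big\{2^kR_k,\ -\frac{\lambda+\rho_k}{c}-\|\ell\|\rho_k\Big\} \tag{13}$$
for all $x\in A_\lambda(Z)$. The right-hand side is continuous in $\lambda$, so by (6) the inequality also holds on $S_\lambda(f)$.

If $f(x)=-\infty$, letting $\lambda\to-\infty$ in (13) gives $\ell(x)\ge2^kR_k$ for all $k$, which is impossible. If $f(0)\le\lambda<0$, we let $k\to-\infty$. Then $\rho_k\to0$, so (13) eventually gives $\ell(0)>0$, which is also impossible. Since $0\in Z$, it follows that $f$ is proper and $f(0)=0$. By (2) and (7), $f_q^\infty\le p$.

Finally, let $p=\iota_C$ and $\lambda\in\mathbb R$. If $2^kR_k\ge\lambda+1$, then (12) and Lemma 3.1 give $A_{\lambda+1}(Z)\subseteq C+\rho_kB$. By (6), $S_\lambda(f)\subseteq C+\rho_kB$. □

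### 3.3 The Main Results

**Theorem 3.1** *Let $\Omega\subseteq\mathcal E$ and $p:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$. There exists a proper lsc quasiconvex function $f$ with*
$$\Omega_\infty(f)=\Omega\quad\text{and}\quad f_q^\infty=p$$
*if and only if $p$ is proper, lsc and sublinear, and $\Omega$ is a chain transitive subset of $\mathcal Q_p$. If $p\le\kappa\|\cdot\|$ for some $\kappa\ge0$, then any such $f$ is real-valued and $\kappa$-Lipschitz.*

*Proof* Necessity follows from (2), Lemma 2.1(a) and Proposition 3.1(a).

For sufficiency, take the sequence of Lemma 2.1(b) and replace $\psi_k$ by $p$ for all $k<0$. Condition (3) still holds. The function $f$ given by Proposition 3.2 satisfies $\Omega_\infty(f)=\Omega$, $f_q^\infty\le p$, and $T_{2^k}f\to p$ as $k\to-\infty$. Since $f(0)=0$, we have $T_tf\le f_q^\infty$ for all $t>0$. Passing to the limit gives $p\le f_q^\infty$.

The last assertion follows from $f(y)\le f(x)+p(y-x)$ for $x\in\operatorname{dom}f$. □

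Chain transitivity cannot be weakened to connectedness.

*Example 3.1* On $\mathbb R$, let $\varphi(x)=\max\{|x|,2|x|-1\}$ and $p=2|\cdot|$. The closure $\Omega$ of the orbit of $\varphi$ is an arc in $\mathcal Q_p$ from $|\cdot|$ to $2|\cdot|$, parametrized by $t\in[0,+\infty]$. It is compact, connected and invariant. However, for small $\varepsilon$, no $\varepsilon$-chain in $\Omega$ can leave the subarc $t\ge1$. Hence $\Omega$ is not a set of blow-downs.

We call $f:\mathbb R^n\to\mathbb R$ *convexifiable* if $\chi\circ f$ is convex for some continuous strictly increasing $\chi:\mathbb R\to\mathbb R$. Such a function is continuous and semistrictly quasiconvex. Along each ray it is nonincreasing or unbounded above, so it belongs to the class $\mathcal C$ of [1, Definition 3.1]. The next theorem shows that none of these properties restricts the set of blow-downs.

**Theorem 3.2** *For $\Omega\subseteq\mathcal E$, the following assertions are equivalent:*

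(a) *$\Omega=\Omega_\infty(f)$ for a proper lsc quasiconvex function $f$;*

(b) *$\Omega=\Omega_\infty(f)$ for a convexifiable function $f:\mathbb R^n\to\mathbb R$;*

(c) *$\Omega=\Omega_0(f)$ for a proper lsc quasiconvex function $f$ with $f(0)=0$;*

(d) *$\Omega$ is a chain transitive subset of $\mathcal Q_{\iota_C}$ for some closed convex cone $C$.*

*Proof* Clearly (b) implies (a). Each of (a) and (c) implies (d), by Lemma 2.1(a), Proposition 3.1 and the inclusion $\mathcal Q_p\subseteq\mathcal Q_{\iota_C}$.

Assume (d). Lemma 2.1(b) and Proposition 3.2, with $p=\iota_C$, give $f$ with $\Omega_\infty(f)=\Omega_0(f)=\Omega$. This proves (a) and (c).

For (b), we use the known device of interpolating nested convex sets by a convex function (see [16,17]). If $C=\mathbb R^n$, then $f$ is constant and there is nothing to prove. Otherwise, let $U$ be the set of unit vectors in the polar cone of $C$, and put
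$$I:=\{i\in\mathbb Z:S_i(f)\ne\emptyset\},\qquad J:=\operatorname{conv}I.$$
Thus $J$ is $\mathbb R$ or a closed half-line containing $\mathbb R_+$. For $i\in I$, the set $S_i(f)$ contains a translate of $C$ and lies in some $C+\rho B$. So its support function $\sigma_i$ is bounded on $U$ and equals $+\infty$ at all other unit vectors.

Let $r_i:=2^i$ for $i<0$ and $r_i:=\sqrt{i+1}$ for $i\ge0$. For $\xi\in U$ and $i\in I$, set $s(i,\xi):=\sigma_i(\xi)+r_i$, and extend $s(\cdot,\xi)$ to $J$ by affine interpolation between consecutive integers. Since $(r_i)$ is strictly increasing, there are constants $a_i,b_i$ with
$$0<a_i\le s(i+1,\xi)-s(i,\xi)\le b_i<+\infty,\quad\forall\,\xi\in U .$$
For $\lambda\in J$, define
$$D_\lambda:=\{x:\langle\xi,x\rangle\le s(\lambda,\xi),\ \forall\,\xi\in U\}.$$
These sets increase with $\lambda$, and $D_i=S_i(f)+r_iB$. They cover $\mathbb R^n$. If $J=\mathbb R$, their intersection is empty, because $f$ is bounded below on bounded sets. Hence
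$$\tilde f(x):=\min\{\lambda\in J:x\in D_\lambda\}$$
is well defined and real-valued.

Choose $c_i>0$, $i\in I$, with $c_{i+1}/c_i=b_{i+1}/a_i$. Let $\chi:\mathbb R\to\mathbb R$ be continuous and strictly increasing, and affine with slope $c_i$ on $[i,i+1]$ for $i\in I$. On $[\chi(i),\chi(i+1)]$, the slope of $\mu\mapsto s(\chi^{-1}(\mu),\xi)$ lies in $[a_i/c_i,b_i/c_i]$. Since $b_{i+1}/c_{i+1}=a_i/c_i$, this function is concave on $\chi(J)$. Moreover $c_{i+1}\ge c_i$ if, as we may, we take $a_i\le1\le b_i$. Then $\chi(J)$ is unbounded above, and
$$\operatorname{epi}(\chi\circ\tilde f)=\{(x,\mu):\ \mu\in\chi(J),\ \langle\xi,x\rangle\le s(\chi^{-1}(\mu),\xi),\ \forall\,\xi\in U\}$$
is convex. So $\tilde f$ is convexifiable.

Finally, $\tilde f\le f+1$. Conversely, if $(x,\lambda)\in\operatorname{epi}\tilde f$, then $x\in D_{\lceil\lambda\rceil}$, so $(x,\lambda)$ is within distance $1+\sqrt{|\lambda|+2}$ of $\operatorname{epi}f$. After rescaling by $1/t$, both errors tend to zero uniformly on bounded sets as $t\to+\infty$. Hence $\Omega_\infty(\tilde f)=\Omega_\infty(f)=\Omega$. □

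## 4 Some Applications

### 4.1 Characterizing the Triples of Asymptotic Functions

The following result completes the comparison of $f^\infty$, $f^{i\infty}$ and $f_q^\infty$ made in [1, Proposition 2.9].

**Theorem 4.1** *Let $g,h,p:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$. There exists a proper lsc quasiconvex function $f$ with*
$$f^\infty=g,\qquad f^{i\infty}=h,\qquad f_q^\infty=p$$
*if and only if the following assertions hold:*

(a) *$p$ is proper, lsc and sublinear;*

(b) *$g$ and $h$ are positively homogeneous and $p$-admissible, and $g\le h$;*

(c) *$h$ is quasiconvex;*

(d) *$g((1-\theta)x+\theta y)\le\max\{g(x),h(y)\}$ for all $x,y\in\mathbb R^n$ and $\theta\in[0,1]$.*

*In that case, $f$ can be chosen so that $\Omega_\infty(f)=\{\varphi\in\mathcal Q_p:g\le\varphi\le h\}$.*

*Proof* The necessity of (a)–(c) follows from (1), (2) and Proposition 3.1(a). For (d), take a real $\lambda\ge\max\{g(x),h(y)\}$. By (1), some blow-down $\varphi$ satisfies $\varphi(x)\le\lambda$, and also $\varphi(y)\le h(y)\le\lambda$. Thus $g\le\varphi\le\lambda$ on $[x,y]$.

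Conversely, assume (a)–(d). Put $H:=\operatorname{epi}h$ and $\Omega:=\{\varphi\in\mathcal Q_p:g\le\varphi\le h\}$. This set is compact and invariant, and $h$ is its largest element. By Theorem 3.1 and (1), it suffices to show that the epigraphs of its elements cover $\operatorname{epi}g$ and that it is chain transitive.

Let $z\in\operatorname{epi}g$. The set $A_\lambda(H\cup\{z\})$ is the union of $S_\lambda(h)$ and $A_\lambda(\{z\})$, which are convex subsets of $S_\lambda(g)$. By (d), its convex hull also lies in $S_\lambda(g)$. Hence $g\le\Phi_{H\cup\{z\}}\le h$. Together with (7), this shows that $\Phi_{H\cup\{z\}}\in\Omega$, and its epigraph contains $z$.

Now let $\varphi\in\Omega$. For integers $i\ge1$, set
$$Y_i:=(iB\cap\operatorname{epi}\varphi)+w/i,\qquad \varphi_i:=\Phi_{H\cup Y_i}.$$
We have $H\cup Y_i\subseteq\operatorname{epi}\varphi_i\subseteq\operatorname{epi}\varphi$. Therefore $\varphi_i\in\Omega$ and $\varphi_i\to\varphi$.

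For fixed $i$, we have $T_t\varphi_i=\Phi_{H\cup Y_i/t}$. As $t\to+\infty$, the set $Y_i/t$ shrinks to the origin, which belongs to $H$. As $t\downarrow0$, we use instead the inclusion $Y_i/t\subseteq G+w/(it)$. In both cases Lemma 3.2 applies with $\psi_k=h$. Since $H\subseteq\operatorname{epi}T_t\varphi_i$, it gives $T_t\varphi_i\to h$.

Given $\varepsilon>0$, choose $i$ large and then $s$ large. The sequences
$$(\varphi,\ T_2\varphi_i,\ h)\qquad\text{and}\qquad(h,\ T_{1/s}\varphi_i,\ \varphi)$$
are $\varepsilon$-chains, with steps $2$ and $s$. Thus any two elements of $\Omega$ are joined by an $\varepsilon$-chain through $h$. □

*Remark 4.1* (i) Taking $g=0$ and $h=p=\iota_{\{0\}}$, and applying Theorem 3.2, we obtain a single convexifiable function whose blow-downs are all the nonnegative lsc quasiconvex functions vanishing at the origin.

(ii) By Theorem 3.2, the pairs $(f^\infty,f^{i\infty})$ of proper lsc quasiconvex functions are exactly the pairs of contingent and adjacent epiderivatives of such functions. They are the pairs $(g,h)$ satisfying (b)–(d) with $p=\iota_C$, for some closed convex cone $C$. A related asymmetry between the lower and upper Dini derivatives of quasiconvex functions is known from the work of Crouzeix, see [18].

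### 4.2 Characterizing the Usual Asymptotic Function

**Theorem 4.2** *Let $g:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$ and $N:=\{u:g(u)<0\}$. Then $g=f^\infty$ for some proper lsc quasiconvex function $f$ if and only if the following assertions hold:*

(a) *$g$ is lsc and positively homogeneous;*

(b) *$g(x+u)\le g(x)$ for all $x\in\mathbb R^n$ and $u\in N$;*

(c) *$N$ is not a linear subspace (it may be empty).*

*In that case, $f$ can be chosen real-valued and convexifiable. If in addition $g$ is real-valued and $\kappa$-Lipschitz, then there is also a $\kappa$-Lipschitz quasiconvex $f$ with $f^\infty=g$.*

*Proof* If $g=f^\infty$, then $g$ is positively homogeneous and $p$-admissible for $p=f_q^\infty$. So (a) holds, and $N\subseteq C$ gives (b). If $N$ were a subspace, we would have $g(0)<0$, and (A1) would give $C\subseteq N$. Then $C=N$ would be a subspace, and (A2) would force $g\ge0$, a contradiction.

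For the converse, it suffices to find a proper lsc sublinear $p$ for which $g$ is $p$-admissible. Indeed, $\operatorname{epi}g$ is then a cone that is stable under addition of $P$, so the conditions of Theorem 4.1 hold with $h=p$.

If $N=\emptyset$, take $p=\iota_{\{0\}}$. Otherwise, $N$ is stable under sums and positive multiples by (a) and (b). So $C:=\operatorname{cl}N$ is a convex cone with $\operatorname{ri}C\subseteq N$, and by (c) it is not a subspace. By (b) and lower semicontinuity, $g$ is $\iota_C$-admissible. A convexifiable choice of $f$ is then provided by Theorem 3.2 and (1).

If $g$ is $\kappa$-Lipschitz, take instead $p:=g_q^\infty\le\kappa\|\cdot\|$. Then (A1) holds by (2), and $N\subseteq C$ by (b). If $C$ is a subspace, then $g=g(0)=0$ on $C$, so $N=\emptyset$. Thus (A2) holds. The resulting $f$ is $\kappa$-Lipschitz by Theorem 3.1. □

Conditions (b) and (c) hold automatically when $g\ge0$.

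**Corollary 4.1** *Every lsc positively homogeneous function $g:\mathbb R^n\to[0,+\infty]$ is the asymptotic function of a convexifiable, hence continuous and quasiconvex, function $f:\mathbb R^n\to\mathbb R$.*

For $n=1$, Theorem 4.2 forces $g$ to be nonnegative or monotone, hence quasiconvex, in agreement with [1, Proposition 2.5]. For $n\ge2$, Corollary 4.1 shows that $f^\infty$ need not be quasiconvex. Here is an instance that can be checked directly.

*Example 4.1* Let $a_\pm(r):=r\big(4\pm3\sin(\tfrac12\ln r)\big)$ for $r>0$, and $a_\pm(0):=0$. These functions are Lipschitz and increasing, since $|a_\pm'-4|\le\tfrac32\sqrt5<4$. Hence
$$f(x_1,x_2):=\max\{a_+(|x_1|),\,a_-(|x_2|)\}$$
is Lipschitz, coercive and quasiconvex. Since $T_{e^{4\pi}}f=f$, the blow-downs of $f$ form its orbit, and $f^\infty(u)=\min_{t>0}f(tu)/t$. Thus
$$f^\infty(1,0)=f^\infty(0,1)=1,\qquad f^\infty(\tfrac12,\tfrac12)=2 .$$

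Quasiconvexity can also be lost when the three asymptotic functions are arbitrarily close to each other.

*Example 4.2* For $\kappa>1$, let
$$g(x):=\min\{|x_1|+\kappa|x_2|,\ \kappa|x_1|+|x_2|\},\qquad h(x)=p(x):=\kappa(|x_1|+|x_2|).$$
Theorem 4.1 gives a Lipschitz quasiconvex $f$ with this triple, so $f^\infty\le f^{i\infty}=f_q^\infty\le\kappa f^\infty$. However, $f^\infty$ equals $1$ at $(1,0)$ and $(0,1)$, and equals $(1+\kappa)/2$ at their midpoint.

## 5 Conclusions

For proper lsc quasiconvex functions on $\mathbb R^n$, the set of blow-downs is subject to exactly two restrictions: its elements are quasiconvex and admissible for the $q$-asymptotic function, and it is chain transitive under rescaling. This determines all relations among $f^\infty$, $f^{i\infty}$ and $f_q^\infty$. What $f^\infty$ retains of quasiconvexity is the inequality in Theorem 4.1(d), together with monotonicity along the directions in which it is negative.

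Our convexifiable realization preserves the blow-downs, but it need not preserve $f_q^\infty$. We have not decided whether $f$ in Theorem 3.1 can always be chosen real-valued and continuous when $p$ takes the value $+\infty$. The corresponding inverse problem for the second order asymptotic functions of [1] is not treated here.
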